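\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\pf}{\smallskip\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\square$\smallskip}

\begin{document}

\title{Attack Analysis and Communication-Free Resilient Control of Discrete-Time Multi-Agent Systems on Known Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines when identical discrete-time linear agents that measure their local neighborhood tracking errors can be kept near their attack-free trajectory. The agents share a clock and know the directed graph, which has a spanning tree. All sensors and a fixed unknown set of actuators are attacked. First, for agents with a controllable mode on or outside the unit circle, we show that a bounded attack on one root defeats every linear protocol. No protocol succeeds if two admissible sets of attacked actuators cover the roots, even with trusted communication along the edges. Then, whenever no two such sets cover the roots, we design a nonlinear protocol that exchanges no messages. It thus tolerates attacks on all non-root actuators and any strict minority of root actuators, with no known bound on their amplitude. If the attack begins after $n(N-1)$ steps, for $N$ agents of order $n$, the error is at most a constant times the recent size of the sensor attacks and of the unmodeled part of the actuator attacks. With clean sensors, actuator attacks from unknown linear generators with known bounds on order and spectral radius are cancelled exactly in finite time. Earlier attacks add a constant term to the bound, provided the agents are marginally stable and the nominal protocol reaches consensus. The gain and the recovery time are large and are not optimized.
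\end{abstract}

\section{Introduction}

In a distributed multi-agent system (DMAS), each agent steers itself by the discrepancy between its own state and those of its neighbors. This discrepancy does not change when all agents move together. An attacker who corrupts sensors or actuators can therefore carry the network away from its intended trajectory while the agents appear to agree.

Mustafa and Modares \cite{MM} showed that an attack on one root agent destabilizes the standard discrete-time protocol when it shares a mode with the agents. They proposed a compensator driven by the measured neighborhood error and by a predictor, whose states are exchanged out of the attacker's reach. Their main result \cite[Theorem 5]{MM} states that the deviation from the predicted trajectory is bounded, with a bound that can be made arbitrarily small. No limit is placed on the set of attacked agents. We show that a limit is unavoidable in leaderless networks, find the exact one, and prove a stronger conclusion under it.

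Earlier mitigation methods fall into two groups. In the first, agents identify misbehaving neighbors or discount their data \cite{PBB,LZKS,MMM}. These methods need redundancy in the graph, and they protect the intact agents without restoring the compromised ones. Closest to our condition is the result of Hashimoto, Chong and Dimarogonas \cite{HCD}. Their $\ell_1$ estimator recovers states and faults from relative measurements if and only if fewer than half of the agents are faulty at each step. Its distributed implementation relies on messages between the agents.

In the second group, the attack is compensated. Integral action restores agreement under persistent disturbances \cite{YE}. Two-layer designs give ultimately bounded errors under unbounded attacks \cite{ZZW,Cui}, and the recent work \cite{NKM} compensates state- and input-correlated actuator attacks asymptotically. These two-layer designs use trusted leaders, measurements of each agent's own state or output, and auxiliary variables that are exchanged without being falsified. They cover heterogeneous continuous-time agents, which we do not consider. For a single discrete-time plant, unknown sinusoids can be rejected exponentially from a bound on their number \cite{MS}.

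This raises two questions. Which sets of attacked agents can be tolerated with relative measurements alone? Is a trusted exchange needed to tolerate them? We begin from the attacker's side, for agents with a controllable mode on or outside the unit circle. First, we extend the internal model principle (IMP) for the attacker in \cite{MM} from the standard protocol to all linear protocols, including the compensator of \cite{MM}. Then, we show that every protocol fails if two admissible sets of attacked actuators cover the roots.

For mitigation, we prove that this is the only obstruction, and that the trusted exchange can be removed. The agents must know the graph and share a clock, and the set of attacked actuators must be fixed. For attacks that begin after $n(N-1)$ steps, Theorem 3 bounds the error by a constant times the size of the attack over a recent window of fixed length. The part of an actuator attack that comes from an unknown linear generator, with known bounds on order and spectral radius, does not count toward this size. Such attacks are therefore rejected exactly in finite time, even when they grow exponentially. The same bound holds from time zero if the predictor of \cite{MM} is available. Without it, earlier attacks cost an additive constant under the standing assumptions of \cite{MM}.

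Several ingredients are known. Signaling through the plant is classical in decentralized control \cite{KHY,GS,CG}. Medians are a standard tool in robust consensus \cite{FGP}, and our covering condition is the $Q^2$ condition of Hirt and Maurer \cite{HM}, applied to the roots. Local extrapolation of a consensus iteration goes back to \cite{SH}, and our fitting rule is a form of Prony's method.

The difficulty is that the signals must be small when the attack is small, so an attacker of unknown strength can overwrite them. We resolve it with a conservation law: a weighted sum of the roots' measurements is zero under every sensor and actuator attack. As a result, any corruption of a message between roots leaves a proportional residual at some root. That root then raises its signaling level. The idea of making tampering evident is in the spirit of integrity codes \cite{IC}. To our knowledge, its realization through the graph Laplacian and the resulting control theorem are new.

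\section{Notations and Preliminaries}

This section fixes the notation and collects the facts about graphs and consensus that are used later.

\subsection{Graph Theory}

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$, $N\ge2$, without self-loops. Its weights satisfy $a_{ij}>0$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. With $h_i=\sum_ja_{ij}$ and $H=\operatorname{diag}(h_i)$, the normalized Laplacian is $\hat L=(I+H)^{-1}(H-[a_{ij}])$. A \textit{root} is a node with a directed path to every other node, and $R$ is the set of roots. The set $\mathcal U_i$ consists of $i$ and all nodes with a directed path to $i$. Thus $R\subseteq\mathcal U_i$, with equality when $i\in R$.

We write $\|\cdot\|$ for the maximum norm and $(\cdot)^\dagger$ for the pseudoinverse. Time intervals consist of integers, and $\|y\|_I=\max_{t\in I}\|y(t)\|$. The forward shift is $\sigma$. For a polynomial $p$, $|p|_1$ is the sum of the absolute values of its coefficients.

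\head{Assumption 1.} The set $R$ is nonempty, i.e., $\mathcal G$ contains a spanning tree. This is assumed throughout.

\head{Lemma 1.} (See \cite{RB} and \cite[Lemma 1]{MM}.) The eigenvalue $\lambda_1=0$ of $\hat L$ is simple, with right eigenvector $\mathbf 1$. Its left eigenvector $r$, normalized by $\sum_ir_i=1$, is positive on $R$ and zero elsewhere.

\head{Lemma 2.} There are constants $\gamma_{ijl}$ and $\kappa_0$, depending only on $\mathcal G$, with the following properties.
\begin{enumerate}
\item If $y=-(\hat L\otimes I_n)q$, then for every $i$ and every $j\in R$,
\begin{equation}
q_i-q_j=\sum_{l\in\mathcal U_i}\gamma_{ijl}\,y_l. \label{diff}
\end{equation}
\item For all real numbers $(\nu_i)_{i\in R}$,
\begin{equation}
\max_{i,j\in R}|\nu_i-\nu_j|\le\kappa_0\max_{l\in R}\Big|\sum_{i\in R}r_i\hat L_{il}\nu_i\Big|. \label{dual}
\end{equation}
\end{enumerate}

\pf No edge enters $\mathcal U_i$ from outside, and the subgraph on $\mathcal U_i$ has a spanning tree. By Lemma 1, the corresponding principal submatrix of $\hat L$ has kernel $\operatorname{span}\{\mathbf 1\}$. The functional $q\mapsto q_i-q_j$ vanishes on this kernel and so belongs to the row space. This gives \eqref{diff}.

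In particular, the submatrix on $R$ has a one-dimensional left kernel, spanned by $(r_i)_{i\in R}$. Hence the linear map $\nu\mapsto(\sum_ir_i\hat L_{il}\nu_i)_{l\in R}$ vanishes only on constant vectors. Each difference $\nu_i-\nu_j$ is therefore a fixed linear combination of its components, which gives \eqref{dual}. \epf

We set $\kappa_1=\max_{i,j}\sum_l|\gamma_{ijl}|$.

\subsection{Standard Distributed Consensus}

In the absence of attacks, the agents obey
\begin{equation}
x_i(k+1)=Ax_i(k)+Bu_i(k),
\end{equation}
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Redundant input directions are discarded, so that $B$ has full column rank $m\ge1$. The local neighborhood tracking errors are the blocks $\varepsilon_i$ of $\varepsilon=-(\hat L\otimes I_n)x$. The standard protocol $u_i=cK\varepsilon_i$ produces the \textit{attack-free trajectory}
\begin{equation}
\hat x(k)=A_c^kx(0),\quad A_c=I_N\otimes A-c\hat L\otimes BK.
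\end{equation}
Put $\hat\varepsilon=-(\hat L\otimes I_n)\hat x$. As in \cite{MM}, the quantity to be kept small is the \textit{consensus error} $\tilde x=x-\hat x$.

The matrices $\hat L\otimes I_n$ and $A_c$ commute. Hence $\hat\varepsilon$ evolves under $A_c$ in the range of $\hat L\otimes I_n$, an invariant subspace of dimension $n(N-1)$. By the Cayley--Hamilton theorem,
\begin{equation}
\chi(\sigma)\hat\varepsilon=0,\quad \chi(z)=\prod_{l=2}^N\det(zI-A+c\lambda_lBK), \label{chi}
\end{equation}
where $\lambda_2,\dots,\lambda_N$ are the nonzero eigenvalues of $\hat L$.

The next two assumptions are used only where they are named. Both hold in the setting of \cite{MM}.

\head{Assumption 2.} The powers of $A$ are bounded, and $A-c\lambda_lBK$ is Schur for $l=2,\dots,N$.

\head{Assumption 3.} There are $\lambda\in\mathbb C$ and $\mathbf p\in\mathbb C^n$ with $|\lambda|\ge1$, $\mathbf p^TA=\lambda\mathbf p^T$ and $\mathbf p^TB\ne0$.

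\section{Attack Analysis for Discrete-Time DMAS}

This section models the attacks and establishes what no protocol can achieve. With actuator attacks $f_i$ and sensor attacks $s_i$, the dynamics and the measured tracking errors are
\begin{align}
x_i(k+1)&=Ax_i(k)+B\big(u_i(k)+f_i(k)\big), \label{plant}\\
\bar\varepsilon(k)&=-(\hat L\otimes I_n)\big(x(k)+s(k)\big). \label{meas}
\end{align}
This is the model of \cite{MM}, where $f_i$ and $s_i$ are written $\gamma_iu_i^a$ and $\delta_ix_i^a$. Attack signals are zero at negative times. Every agent executes its protocol correctly.

\head{Definition 1.} Let $\mathcal F$ be a nonempty family of sets of agents. An attack is \textit{admissible} if there is $S\in\mathcal F$ such that $f_i\equiv0$ for all $i\notin S$. The agents know $\mathcal F$ but not $S$. All sensors may be attacked.

\head{Definition 2.} A protocol is \textit{distributed} if $u_i(k)$ is a function of $k$, $x(0)$ and $\{\bar\varepsilon_j(t):j\in\mathcal U_i,\ t\le k\}$. It is \textit{linear} if these functions are affine in the measurements. It is \textit{communication-free} if $u_i(k)$ is a function of $k$ and $\bar\varepsilon_i(0),\dots,\bar\varepsilon_i(k)$ only.

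\smallskip
A distributed protocol may thus use unlimited trusted communication along the edges. The decisive condition will be
\begin{equation}
R\not\subseteq S_1\cup S_2\quad\text{for all }S_1,S_2\in\mathcal F. \label{Q2}
\end{equation}
If $\mathcal F$ consists of all sets with at most $F$ roots, it reads $|R|\ge2F+1$. In a leader--follower network, it only requires that the leader's actuator be intact.

\subsection{Internal Model Principle Against General Protocols}

Let Assumption 3 hold, and fix a starting time $k_a\ge0$. Apply the complex input $(\lambda/|\lambda|)^{k-k_a}B^T\bar{\mathbf p}$, $k\ge k_a$, to one agent at rest. Its state satisfies
\[
|\mathbf p^Tx(k_a+t)|=\|B^T\mathbf p\|_2^2\sum_{l<t}|\lambda|^l\to\infty .
\]
Hence the real or the imaginary part of this input has an unbounded response. Denote that part by $f^\circ$ and its response by $x^\circ$. The signal $f^\circ$ is zero before $k_a$ and is a sinusoid or a constant afterwards.

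\head{Lemma 3.} Let two attacks $f$ and $f'$, both with $s=0$, satisfy $f_i'-f_i=f^\circ$ for all $i\in R$. Under any distributed protocol, their trajectories from the same $x(0)$ satisfy $x_i'-x_i=x^\circ$ for all $i\in R$.

\pf Suppose the claim holds up to time $k$. The measurement of a root involves only differences between root states, so all root measurements agree up to time $k$. Since $\mathcal U_i=R$ for a root, the root inputs agree at time $k$. Then \eqref{plant} gives the claim at time $k+1$. \epf

\head{Theorem 1.} Consider the DMAS \eqref{plant}--\eqref{meas} under Assumption 3, with any $x(0)$ and $k_a$.
\begin{enumerate}
\item Let a linear distributed protocol keep $\tilde x$ bounded in the absence of attacks. Then there is a root such that injecting $f^\circ$ into its actuator alone makes $\tilde x$ unbounded.
\item If \eqref{Q2} fails, then for every distributed protocol some bounded admissible attack, starting no earlier than $k_a$, makes $\tilde x$ unbounded.
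\end{enumerate}

\pf For part 1, let $\tilde x^{(0)}$ be the error without attack, and let $\tilde x^{(j)}$ be the error when only root $j$ receives $f^\circ$. The error is affine in the attack. Applying Lemma 3 to the attack on all roots gives
\[
\sum_{j\in R}\big(\tilde x_i^{(j)}-\tilde x_i^{(0)}\big)=x^\circ,\qquad i\in R.
\]
Thus some $\tilde x^{(j)}$ is unbounded.

For part 2, let $R\subseteq S_1\cup S_2$. Set $f_i'=f^\circ$ on $R\cap S_1$ and $f_i=-f^\circ$ on $R\setminus S_1$, with all other components zero. Both attacks are admissible. By Lemma 3, their errors differ by $x^\circ$ at each root, so one of them is unbounded. \epf

\head{Remark 1.} The controller of \cite{MM} is $u_i=cK\bar\varepsilon_i-d_i$, with $d_i(k+1)=\theta cK(\hat\varepsilon_i(k)-\bar\varepsilon_i(k))+\theta d_i(k)$. It is linear and distributed. Hence \cite[Theorem 5]{MM} cannot hold as stated when any root may be attacked. Its proof treats a matrix $cR_2\hat L$ as positive definite, although $\hat L$ is singular.

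\subsection{Effects of Attacks on the Links}

Lemma 1 and \eqref{meas} imply the conservation law
\begin{equation}
\sum_{i\in R}r_i\bar\varepsilon_i(k)=0\quad\text{under every attack.} \label{cons}
\end{equation}
An attacker who can add an independent signal to each $\bar\varepsilon_i$, for instance by corrupting links, is not bound by \eqref{cons}. The next theorem shows that no communication-free design can handle this stronger attacker.

\head{Theorem 2.} Let Assumption 3 hold. Suppose a communication-free protocol keeps $\tilde x$ bounded whenever a single root receives $f^\circ$. Then there are bounded signals whose addition to the roots' measurements makes $\tilde x$ unbounded, with $f=0$ and $s=0$.

\pf Let the superscript $(j)$ refer to the run in which root $j$ receives $f^\circ$. For $j\in R$, put $x_j^*=x_j^{(j)}-x^\circ$. This is the motion of an unattacked agent from $x_j(0)$ under the input $u_j^{(j)}$. Let $\varepsilon_j^*=-\sum_{l\in R}\hat L_{jl}x_l^*$. Since the rows of $\hat L$ sum to zero,
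\[
\bar\varepsilon_j^{(j)}-\varepsilon_j^*=\sum_{l\in R}\hat L_{jl}\big(\tilde x_l^{(l)}-\tilde x_l^{(j)}\big),
\]
which is bounded. Add this signal to the measurement of root $j$. By induction on time, root $j$ reads $\bar\varepsilon_j^{(j)}$, applies $u_j^{(j)}$ and follows $x_j^*$. Its error $\tilde x_j^{(j)}-x^\circ$ is unbounded. \epf

\section{Resilient Control Protocol for Attacks on Sensors and Actuators: A Communication-Free Approach}

This section constructs the protocol under condition \eqref{Q2}. Each root integrates its own commands, which gives its true error if its actuator is intact. The roots announce these values by brief motions, and every agent takes a generalized median. The value computed by a compromised root may grow without bound, so the announcements must be clipped. The main task is to keep the clipping level high enough although the attacker can falsify the announcements.

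\subsection{Attack Size and Two Local Operations}

Fix an integer $d\ge0$ and a number $\beta$ that exceeds the spectral radius of $A$ by at least one. Let $\mathcal P_q$ be the set of monic real polynomials of degree $q$ with $|p|_1\le\beta^q$. Let $\mathcal M_q$ be the set of vector sequences $\phi$ with $p(\sigma)\phi=0$ for some $p\in\mathcal P_q$. These sequences are defined from the left end of the interval under discussion onward.

Thus $\mathcal M_0=\{0\}$. In general, $\mathcal M_q$ contains the outputs of all autonomous linear systems of order at most $q$ and spectral radius at most $\beta-1$. The \textit{size of the attack} on a finite interval $I$ is
\begin{equation}
w(I)=\max_i\min_{\phi\in\mathcal M_d}\|f_i-\phi\|_I+\max_{i,j}\|s_i-s_j\|_I. \label{size}
\end{equation}
The minimum is attained because $\mathcal P_d$ is compact. The size is monotone in $I$, and $w(I)\le\|f\|_I+2\|s\|_I$ for arbitrary signals.

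From now on, $C$ denotes constants that depend only on the design data $(A,B,c,K,\mathcal G,\mathcal F,d,\beta)$. Its value may change from line to line.

Let $y$ be given on an interval $J=[t_0,t_1]$ with at least $2q$ points. Choose $p\in\mathcal P_q$ to minimize $\|p(\sigma)y\|_{[t_0,t_1-q]}$. This is a linear program, and ties are broken lexicographically. Define $\Fit_q(y)$ as the solution of $p(\sigma)\psi=0$ on $[t_0,\infty)$ that agrees with $y$ at the first $q$ points.

\head{Lemma 4.} Let $I=[t_0,t_2]\supseteq J$. There is a constant $C'$, depending only on $q$, $\beta$ and $t_2-t_0$, such that:
\begin{enumerate}
\item $\mathcal M_q+\mathcal M_{q'}\subseteq\mathcal M_{q+q'}$, and $\|\phi\|_I\le C'\|\phi\|_{[t_0,t_0+q-1]}$ for all $\phi\in\mathcal M_q$. This part does not involve $J$, and an empty maximum is zero.
\item $\|\Fit_q(y)-\phi\|_I\le C'\|y-\phi\|_J$ for all $\phi\in\mathcal M_q$.
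\end{enumerate}

\pf Part 1 follows from $|pp'|_1\le|p|_1|p'|_1$ and from iterating a recurrence with bounded coefficients.

For part 2, put $\delta=\|y-\phi\|_J$ and $\psi=\Fit_q(y)$. Comparing the minimizer $p$ with an annihilator of $\phi$ gives $\|p(\sigma)y\|_{[t_0,t_1-q]}\le\beta^q\delta$. The sequence $y-\psi$ vanishes at the first $q$ points and satisfies $p(\sigma)(y-\psi)=p(\sigma)y$. Hence $y-\psi$, and with it $\psi-\phi$, is bounded on $J$ by a constant times $\delta$. Since $\psi-\phi\in\mathcal M_{2q}$ and $J$ has at least $2q$ points, part 1 extends the bound to $I$. \epf

For real numbers $(b_j)_{j\in R}$, define the generalized median
\begin{equation}
Q(b)=\min_{S\in\mathcal F}\ \max_{j\in R\setminus S}b_j .
\end{equation}
We also write $Q_j(b_j)$, and apply $Q$ to vectors entrywise. If $\mathcal F$ allows any $F$ roots, $Q$ selects the $(F+1)$-th largest value.

\head{Lemma 5.} Under \eqref{Q2}, for every $S\in\mathcal F$,
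\begin{equation}
\min_{j\in R\setminus S}b_j\le Q(b)\le\max_{j\in R\setminus S}b_j. \label{med}
\end{equation}
Moreover, $Q$ is monotone and $1$-Lipschitz in the maximum norm, and $Q_j(G(b_j))=G(Q(b))$ for every nondecreasing $G$.

\pf Let $S'$ attain the minimum in $Q(b)$. By \eqref{Q2}, some root $j$ lies outside $S\cup S'$, and it satisfies $b_j\le Q(b)$. The remaining claims hold because $Q$ is a minimum of maxima over nonempty finite sets. \epf

\subsection{Local Predictor and Error Dynamics}

Put $k_0=n(N-1)$. Agent $i$ sets $\varepsilon_i^p(k)=\bar\varepsilon_i(k)$ for $0\le k<k_0$, and continues this sequence by $\chi(\sigma)\varepsilon_i^p=0$. The control protocol is
\begin{equation}
u_i(k)=cK\varepsilon_i^p(k)+v_i(k), \label{ctrl}
\end{equation}
where the compensator $v_i$ is zero before $k_0$ and is driven by $y_i=\bar\varepsilon_i-\varepsilon_i^p$.

If there is no attack before $k_0$, then $\varepsilon^p=\hat\varepsilon$ by \eqref{chi}. In that case $z=\tilde x$ satisfies
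\begin{equation}
\begin{aligned}
z_i(k+1)&=Az_i(k)+B\big(v_i(k)+f_i(k)\big),\\
y(k)&=-(\hat L\otimes I_n)\big(z(k)+s(k)\big),
\end{aligned}\label{err}
\end{equation}
with $z(k)=0$ for $k\le k_0$, and with $f(k)=0$ and $s(k)=0$ for $k<k_0$. We design the compensator for this system. Subtracting $s_1$ from every $s_i$ changes neither $y$ nor $w$, so the analysis assumes $\|s\|_I\le w(I)$.

Each root $j$ runs the \textit{odometer}
\begin{equation}
o_j(k+1)=Ao_j(k)+Bv_j(k),\qquad o_j(k_0)=0. \label{odo}
\end{equation}
If $j\notin S$, then $o_j=z_j$.

Define
\begin{equation}
\begin{gathered}
D=N(n+2d),\quad \ell=ND,\quad P=2Nn(\ell+1)+N,\\
T=\ell+PN(n+1)+n=O\big(n^2N^4(n+d)\big).
\end{gathered}\label{T}
\end{equation}
Round $\tau$ is the interval $I_\tau=[k_\tau,k_{\tau+1}]$, where $k_\tau=k_0+\tau T$. It consists of $\ell$ listening steps, then $PN$ slots of $n+1$ steps each, and then $n$ correction steps. We write
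\[
J_\tau=[k_\tau,k_\tau+\ell],\qquad \omega_\tau=w([k_\tau,k_{\tau+2}]).
\]
Agent $i$ enters each round with an attack estimate $g_i\in\mathcal M_d$. During the round, $v_i$ equals $-g_i$ plus the pulses and the correction described below. The \textit{background motion} $z_i^b$ on $I_\tau$ is defined by
\begin{equation}
z_i^b(t+1)=Az_i^b(t)+B\big(f_i(t)-g_i(t)\big), \label{bg}
\end{equation}
with $z_i^b(k_\tau)=z_i(k_\tau)$. It coincides with $z_i$ on $J_\tau$.

\subsection{Signaling That Reveals Its Own Errors}

Write $\det(zI-A)=\sum_{l=0}^n\alpha_lz^{n-l}$, so that $\alpha_0=1$. Fix vectors $b$ and $\pi$ with $\pi^TBb=1$. A \textit{pulse of amplitude $\nu$}, in the slot starting at time $t$, adds $\nu\alpha_lb$ to the sender's input at time $t+l$, for $l=0,\dots,n$. Its contribution to the state is $\nu Bb$ at time $t+1$. By the Cayley--Hamilton theorem, its contribution is zero from time $t+n+1$ on.

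After listening, agent $i$ computes $\psi_i=\Fit_D(y_i|_{J_\tau})$. In a slot that starts at $t$ and belongs to agent $l$, it takes the reading
\begin{equation}
Y_{il}=\pi^T\big(\psi_i(t+1)-y_i(t+1)\big).
\end{equation}

A \textit{broadcast} of a real number $\nu$ from agent $j$ takes $N$ slots. The agents reachable from $j$ are listed in a fixed order that begins with $j$. Each later agent $i$ has a designated in-neighbor $i^-$ earlier in the list. The listed agents receive one slot each, in this order, and the remaining slots are idle. The \textit{copies} of $\nu$ are
\begin{equation}
[\nu]_j=\nu,\qquad [\nu]_i=Y_{ii^-}/\hat L_{ii^-}\quad(i\ne j). \label{copy}
\end{equation}
In its slot, every listed agent sends a pulse whose amplitude is its own copy.

If the source is a root, then every root sends a pulse. Each root $i$ can then test whether its readings agree with its own copy. Its \textit{residual} for the round is
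\begin{equation}
\rho_i=\max\Big\{\|y_i-\psi_i\|_{J_\tau},\ \max\big|Y_{il}-\hat L_{il}[\nu]_i\big|\Big\}. \label{res}
\end{equation}
The inner maximum runs over all broadcasts of the round whose source is a root, and over all $l\in R$, including $l=i$. Let $\bar\rho=\max_{i\in R}\rho_i$.

\head{Lemma 6.} Consider round $\tau$ of \eqref{err}, with any $z(k_\tau)$, any $g_i\in\mathcal M_d$ and any broadcast values.
\begin{enumerate}
\item Every copy satisfies $|[\nu]_i-\nu|\le C\omega_\tau$, and $\bar\rho\le C\omega_\tau$.
\item There is a constant $\kappa_2$, depending only on the design data, such that
\begin{equation}
|[\nu]_i-\nu|\le\kappa_2\bar\rho \label{cert}
\end{equation}
whenever the source and agent $i$ are both roots.
\end{enumerate}

\pf Choose $\phi_i\in\mathcal M_d$ within $\omega_\tau$ of $f_i$ on $I_\tau$. Let $\bar z_i$ solve \eqref{bg} with $\phi_i$ in place of $f_i$. Then $\|z_i^b-\bar z_i\|_{I_\tau}\le C\omega_\tau$. Some $p\in\mathcal P_{2d}$ annihilates $\phi_i-g_i$, so $p(\sigma)\bar z_i$ is a free motion of $A$. The characteristic polynomial of $A$ lies in $\mathcal P_n$, and hence $\bar z_i\in\mathcal M_{n+2d}$.

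It follows that each block $y_i^b$ of $y^b=-(\hat L\otimes I_n)(z^b+s)$ is within $C\omega_\tau$ of an element of $\mathcal M_D$ on $I_\tau$. Since $y=y^b$ on $J_\tau$ and $\ell\ge2D$, Lemma 4 gives $\|\psi_i-y_i^b\|_{I_\tau}\le C\omega_\tau$.

At the reading time in a slot of agent $l$, all earlier pulses have died out and the correction has not begun. Thus $y_i=y_i^b-\hat L_{il}[\nu]_lBb$ at that time, and
\begin{equation}
\big|Y_{il}-\hat L_{il}[\nu]_l\big|\le C\omega_\tau . \label{read}
\end{equation}
Induction along the list, using \eqref{copy}, bounds the error of each copy by $C\omega_\tau$. Substituting these bounds and \eqref{read} into \eqref{res} proves part 1.

For part 2, let $\Psi=\sum_{i\in R}r_i\psi_i$, which belongs to $\mathcal M_{ND}$. As in \eqref{cons}, $\sum_{i\in R}r_iy_i(t)=0$ at all times. Therefore
\[
\|\Psi\|_{J_\tau}=\Big\|\sum_{i\in R}r_i(\psi_i-y_i)\Big\|_{J_\tau}\le\bar\rho .
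\]
Since $\ell=ND$, part 1 of Lemma 4 gives $\|\Psi\|_{I_\tau}\le C\bar\rho$. In the slot of a root $l$, the same conservation law gives $\sum_{i\in R}r_iY_{il}=\pi^T\Psi(t+1)$. By \eqref{res},
\[
\Big|\sum_{i\in R}r_i\hat L_{il}[\nu]_i\Big|\le\bar\rho+|\pi^T\Psi(t+1)|\le C\bar\rho .
\]
This holds for every $l\in R$. By \eqref{dual}, the copies held by the roots differ by at most $\kappa_0C\bar\rho$. The copy at the source equals $\nu$, which proves \eqref{cert}. \epf

\subsection{The Adaptive Compensator}

Each root $j$ stores a \textit{level} $\mu_j\ge0$. At time $k_0$, all $\mu_j$ and $g_i$ are zero. With $J=J_\tau$, round $\tau$ proceeds as follows. Sequences are broadcast one entry at a time on a fixed schedule, so at most $P$ broadcasts are needed.

\smallskip\noindent\textit{Step 1.} Every agent listens and computes $\psi_i$.

\smallskip\noindent\textit{Step 2.} Every agent $l$ broadcasts $y_l|_J$. Every root $j$ also broadcasts
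\begin{equation}
\mu_j'=2\max\{\mu_j,\ \kappa_1\|y_j\|_J\}. \label{mup}
\end{equation}
Root $i$ sets $\theta_i=\max_{j\in R}[\mu_j']_i$. This is nonnegative because $[\mu_i']_i=\mu_i'$.

\smallskip\noindent\textit{Step 3.} Every root $j$ clips the entries of $o_j|_J$ to $[-\theta_j,\theta_j]$ and broadcasts the result $\check o_j$.

\smallskip\noindent\textit{Step 4.} Every agent estimates its own error on $J$ by
\begin{equation}
\hat z_i(t)=Q_j\Big([\check o_j(t)]_i+\sum_{l\in\mathcal U_i}\gamma_{ijl}[y_l(t)]_i\Big). \label{zhat}
\end{equation}
For $t\in[k_\tau,k_\tau+\ell-1]$, it forms
\begin{equation}
\hat f_i(t)=g_i(t)+B^\dagger\big(\hat z_i(t+1)-A\hat z_i(t)\big), \label{fhat}
\end{equation}
and sets $g_i^+=\Fit_d(\hat f_i)$.

\smallskip\noindent\textit{Step 5.} Starting from $\xi_i(k_\tau)=\hat z_i(k_\tau)$, every agent predicts its background motion by
\begin{equation}
\xi_i(t+1)=A\xi_i(t)+B\big(g_i^+(t)-g_i(t)\big). \label{xi}
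\end{equation}
In the last $n$ steps, it adds the stacked input $-\mathcal C^\dagger\xi_i(k_{\tau+1})$, where $\mathcal C=[A^{n-1}B,\dots,AB,B]$. It uses $g_i^+$ as its attack estimate in the next round.

\smallskip\noindent\textit{Step 6.} Every root $i$ computes $\hat M_i=Q_j(\|[\check o_j]_i\|_J)$ and sets its next level to
\begin{equation}
\mu_i^+=3\kappa_3\max\big\{\hat M_i,\ 2\kappa_2\rho_i,\ \|\hat z_i\|_J\big\}. \label{level}
\end{equation}
The constant $\kappa_3$ is supplied by the next lemma. Neither $\kappa_2$ nor $\kappa_3$ depends on the values being broadcast, so the definition is not circular.

\head{Lemma 7.} There is $\kappa_3>0$, depending only on the design data, such that every root $j$ satisfies
\begin{equation}
\|o_j\|_{J_{\tau+1}}\le\kappa_3\big(\|o_j\|_{J_\tau}+\|\hat z_j\|_{J_\tau}\big). \label{grow}
\end{equation}

\pf Let $X$ be the sum in parentheses. During the listening steps, $g_j(t)=-B^\dagger(o_j(t+1)-Ao_j(t))$. Since $\ell\ge d$, Lemma 4 gives $\|g_j\|_{I_\tau}\le CX$. By \eqref{fhat} and Lemma 4 with $\phi=0$, also $\|g_j^+\|_{[k_\tau,k_{\tau+2}]}\le CX$. Then \eqref{xi} bounds the correction by $CX$. The pulses of round $\tau$ contribute nothing to $o_j$ on $J_{\tau+1}$, so \eqref{odo} yields \eqref{grow}. \epf

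Every quantity used by agent $i$ is computed from $\bar\varepsilon_i$, the clock and the design data. The protocol is therefore communication-free. We can now state the main result.

\head{Theorem 3.} Consider the DMAS \eqref{plant}--\eqref{meas} under Assumption 1 and condition \eqref{Q2}. Let the protocol be \eqref{ctrl} with Steps 1--6, and let $T$ be as in \eqref{T}. There is a constant $C$, depending only on the design data, such that the following hold for every $x(0)$, every admissible attack and every $k\ge0$.
\begin{enumerate}
\item If the attack is zero before $k_0=n(N-1)$, then
\begin{equation}
\|\tilde x(k)\|\le C\,w([k-3T,k]). \label{main}
\end{equation}
No stability assumption on $A$ or $A_c$ is needed.
\item Under Assumption 2, the attack may start at any time, and
\begin{equation}
\|\tilde x(k)\|\le C\big(w([k-3T,k])+w_0\big), \label{main2}
\end{equation}
where $w_0=\|f\|_{[0,k_0-1]}+\max_{i,j}\|s_i-s_j\|_{[0,k_0-1]}$.
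\item Suppose each agent is given $\hat\varepsilon_i$, as by the predictor of \cite{MM} initialized at $x(0)$. If the protocol is run with $\varepsilon^p=\hat\varepsilon$ and $k_0=0$, then \eqref{main} holds whenever the attack starts.
\end{enumerate}

\pf We first prove that the system \eqref{err} satisfies
\begin{equation}
\|z(k)\|\le C\,w([k-3T,k]). \label{core}
\end{equation}
A round in which all signals and stored values are zero leaves them zero. We may therefore regard the compensator as having started in round $-2$. Fix $S\in\mathcal F$ as in Definition 1. With the levels taken at the start of round $\tau$, define
\[
M_\tau=Q_j\big(\|o_j\|_{J_\tau}\big),\qquad \bar\mu_\tau=\max_{j\in R}\mu_j .
\]
Within a round, write $\eta=\kappa_2\bar\rho$ and $\bar\mu'=\max_{j\in R}\mu_j'$. By Lemma 6,
\begin{equation}
\eta\le C\omega_\tau,\qquad |\theta_j-\bar\mu'|\le\eta\quad(j\in R). \label{theta}
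\end{equation}

\smallskip\noindent\textit{(a) The largest level is always high enough.} We claim that
\begin{equation}
M_\tau\le\bar\mu_\tau\quad\text{for all }\tau\ge-2. \label{inv}
\end{equation}
Both sides are zero for $\tau=-2$. Suppose \eqref{inv} holds for $\tau$. By \eqref{mup},
\begin{equation}
\bar\mu'\ge M_\tau+\kappa_1\max_{l\in R}\|y_l\|_J . \label{room}
\end{equation}
Clipping gives $\|\check o_j\|_J=\min\{\|o_j\|_J,\theta_j\}$. For roots $i$ and $j$, \eqref{cert} and \eqref{theta} then imply
\[
\Big|\,\|[\check o_j]_i\|_J-\min\{\|o_j\|_J,\bar\mu'\}\Big|\le2\eta .
\]
By Lemma 5 and \eqref{room}, applying $Q_j$ to the second term gives $\min\{M_\tau,\bar\mu'\}=M_\tau$. Hence
\begin{equation}
|\hat M_i-M_\tau|\le2\eta,\qquad i\in R. \label{Mhat}
\end{equation}
Now apply $Q_j$ to \eqref{grow}. With all maxima taken over $R$,
\begin{align*}
M_{\tau+1}&\le\kappa_3\big(M_\tau+\max_i\|\hat z_i\|_J\big)\\
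&\le\kappa_3\big(\max_i\hat M_i+2\kappa_2\bar\rho+\max_i\|\hat z_i\|_J\big).
\end{align*}
By \eqref{level}, each of the three terms in parentheses is at most $\bar\mu_{\tau+1}/(3\kappa_3)$. This proves \eqref{inv}. In particular, \eqref{room} and \eqref{Mhat} hold in every round.

\smallskip\noindent\textit{(b) Every agent estimates its error.} By \eqref{med}, some $j_0\in R\setminus S$ satisfies $\|z_{j_0}\|_J=\|o_{j_0}\|_J\le M_\tau$. For any $j\in R\setminus S$, apply \eqref{diff} to $q=z+s$, and then use \eqref{room} and \eqref{theta}:
\begin{align*}
\|z_j\|_J&\le M_\tau+\kappa_1\max_{l\in R}\|y_l\|_J+\omega_\tau\\
&\le\theta_j+\eta+\omega_\tau .
\end{align*}
Since $o_j=z_j$, clipping changes it little:
\[
\|\check o_j-z_j\|_J\le\eta+\omega_\tau\le C\omega_\tau .
\]
By \eqref{diff} and part 1 of Lemma 6, the $j$-th argument of $Q$ in \eqref{zhat} is therefore within $C\omega_\tau$ of
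\[
z_j+(z_i+s_i)-(z_j+s_j)=z_i+s_i-s_j .
\]
This holds for all $j\in R\setminus S$, so \eqref{med} gives
\begin{equation}
\|\hat z_i-z_i\|_{J_\tau}\le C\omega_\tau\quad\text{for every agent }i. \label{est}
\end{equation}

\smallskip\noindent\textit{(c) One round removes the earlier error.} By \eqref{fhat} and \eqref{est}, $\hat f_i$ is within $C\omega_\tau$ of $f_i$ at its $\ell\ge2d$ sample times. Apply Lemma 4 with an element of $\mathcal M_d$ nearest to $f_i$ on $[k_\tau,k_{\tau+2}]$. This yields
\begin{equation}
\|g_i^+-f_i\|_{[k_\tau,k_{\tau+2}]}\le C\omega_\tau . \label{ff}
\end{equation}
Comparing \eqref{xi} with \eqref{bg}, we obtain
\begin{equation}
\|\xi_i-z_i^b\|_{I_\tau}\le C\omega_\tau . \label{pred}
\end{equation}
The system \eqref{err} starts at zero and is driven through $B$. Thus $z_i$ and $z_i^b$ stay in the range of $\mathcal C$. The pulses have died out by the end of the round, so
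\[
z_i(k_{\tau+1})=\mathcal C\mathcal C^\dagger\big(z_i^b(k_{\tau+1})-\xi_i(k_{\tau+1})\big).
\]
This vector has norm at most $C\omega_\tau$. Together with \eqref{ff}, this shows that the background motion of the next round satisfies
\begin{equation}
\|z^b\|_{I_{\tau+1}}\le C\omega_\tau . \label{next}
\end{equation}

\smallskip\noindent\textit{(d) The levels and pulses are small.} By \eqref{med} and \eqref{next},
\[
M_{\tau+1}\le\max_{j\in R\setminus S}\|z_j\|_{J_{\tau+1}}\le C\omega_\tau .
\]
Apply \eqref{theta}, \eqref{Mhat} and \eqref{est} in round $\tau+1$, and use \eqref{next}. Each term in \eqref{level} is then at most $C(\omega_\tau+\omega_{\tau+1})$, and so is $\bar\mu_{\tau+2}$.

Put $\Omega=w([k_\tau,k_{\tau+4}])$, which dominates $\omega_\tau$, $\omega_{\tau+1}$ and $\omega_{\tau+2}$. Consider round $\tau+2$. By \eqref{next}, the background motion and the samples $y_l|_J$ are bounded by $C\Omega$. By \eqref{mup} and \eqref{theta}, so are $\mu_j'$, $\theta_j$ and $\check o_j$, including those of compromised roots. By Lemma 6, so is the amplitude of every pulse. By \eqref{pred}, so is the correction. The error is the sum of the background motion and the responses to these inputs. Hence
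\begin{equation}
\|z\|_{I_{\tau+2}}\le C\,w([k_\tau,k_{\tau+4}]),\qquad\tau\ge-2. \label{round}
\end{equation}

\smallskip\noindent\textit{(e) Only past attack values matter.} Let $k\in I_{\tau+2}$, and modify the attack after time $k$ as follows. Set $s=0$. For $i\in S$, continue $f_i$ by an element of $\mathcal M_d$ nearest to it on $[k_\tau,k]$. The modified attack is admissible and gives the same $z(k)$. Its size on $[k_\tau,k_{\tau+4}]$ is at most the original size on $[k_\tau,k]$. Since $k_\tau\ge k-3T$, \eqref{round} implies \eqref{core}. For $k\le k_0$ we have $z(k)=0$. Parts 1 and 3 follow, because $z=\tilde x$ in both cases.

\smallskip\noindent\textit{(f) Attacks before $k_0$.} Let Assumption 2 hold, and put $e=\varepsilon^p-\hat\varepsilon$. For $k<k_0$, the standard protocol is running, and $e(k)=-(\hat L\otimes I_n)(\tilde x(k)+s(k))$ has norm at most $Cw_0$. Moreover, $\chi(\sigma)e=0$, and $\chi$ is Schur. Therefore $e(k)$ stays in the range of $\hat L\otimes I_n$, and $\sum_k\|e(k)\|\le Cw_0$.

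Let $f'$ equal $f$ from time $k_0$ on and be zero before. Define $\zeta(0)=0$ and
\[
\zeta_i(k+1)=A\zeta_i(k)+B\big(cKe_i(k)+f_i(k)-f_i'(k)\big).
\]
The powers of $A$ are bounded, so $\|\zeta(k)\|\le Cw_0$ for all $k$. The difference $z=\tilde x-\zeta$ is zero up to time $k_0$. It satisfies \eqref{err} with the actuator attack $f'$ and the sensor attack
\[
s'=s+\zeta+(\hat L^\dagger\otimes I_n)e\qquad(k\ge k_0),
\]
where $s'=0$ before $k_0$. This attack is admissible, and its size on any interval $I$ is at most $w(I)+Cw_0$. Applying \eqref{core} to it gives \eqref{main2}. \epf

\head{Corollary 1.} Let Assumptions 1 and 3 hold, and consider admissible attacks that start at or after time $n(N-1)$. The following are equivalent.
\begin{enumerate}
\item Condition \eqref{Q2} holds.
\item Some distributed protocol keeps $\tilde x$ bounded under every bounded attack.
\item Some communication-free protocol satisfies \eqref{main}.
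\end{enumerate}
If Assumption 2 also holds, the equivalence extends to all starting times, with \eqref{main2} in place of \eqref{main}.

\pf Theorem 3 shows that 1) implies 3). Statement 3) implies 2) because $w(I)\le\|f\|_I+2\|s\|_I$. Part 2 of Theorem 1 shows that 2) implies 1). \epf

\head{Corollary 2.} In the setting of part 1 or part 3 of Theorem 3, suppose each $f_i$ belongs to $\mathcal M_d$ from some time $k_*\ge k_0$ on.
\begin{enumerate}
\item If $s(k)=0$ for $k\ge k_*$, then $x(k)=\hat x(k)$ for all $k\ge k_*+3T$.
\item Let $(A,B)$ be controllable. Suppose that, for $k\ge k_*$, the sensor attacks satisfy $s_i(k+1)=As_i(k)$ on $S$ and vanish outside $S$. Then $\tilde x_i(k)=-s_i(k)$ for all $i$ and all $k\ge k_*+n+3T$. In particular, every agent with a clean sensor is recovered exactly.
\end{enumerate}

\pf In part 1, the right side of \eqref{main} is zero. For part 2 and $i\in S$, choose an input $\delta_i$ supported on $[k_*,k_*+n-1]$ whose response $\Delta_i$ from rest equals $s_i$ at time $k_*+n$. Then $\Delta_i=s_i$ from that time on. For $i\notin S$, put $\delta_i=0$ and $\Delta_i=0$.

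The admissible attack $(f+\delta,s-\Delta)$ produces the same measurements and inputs as $(f,s)$, and it produces the state $x+\Delta$. Part 1 applies to it from time $k_*+n$. Hence $\tilde x+\Delta=0$ from time $k_*+n+3T$ on. \epf

\head{Remark 2.} The attacks $f_i(k+1)=Wf_i(k)$ of \cite{MM}, whether IMP-based or not, belong to $\mathcal M_m$ when the spectral radius of $W$ is at most $\beta-1$. On actuators they are thus rejected exactly with $d=m$, without knowledge of $W$. For arbitrary attacks, no protocol makes the peak error arbitrarily small, because an impulse $\delta$ displaces an agent by $B\delta$ before any reaction. The offset $-s_i$ in Corollary 2 is also unavoidable for a distributed protocol that achieves part 1, since the two attacks in its proof are indistinguishable.

\head{Remark 3.} Theorem 3 is a solvability result. The constant $C$ obtained here can be exponentially large in $T$, and we do not claim that $C$ or $T$ is optimal. The design requires an exact model, the graph and a common clock. During an attack, the pulses also move intact agents, within the stated bounds. The odometer of a compromised root may grow without bound, although it is an internal variable and is clipped before it is signaled. When $w_0>0$, part 2 gives a bound but not exact recovery.

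\section{Illustrative Example}

This section works through a small case analytically. Consider three single integrators, with $A=B=cK=1$, on the complete graph with unit weights. Then $\hat L=I-\frac13\mathbf 1\mathbf 1^T$, all agents are roots, and $k_0=2$. Any one actuator may be attacked, so \eqref{Q2} holds and $Q$ is the ordinary median.

Let $f_1(k)=1$ for $k\ge k_a\ge2$, with no other attack. Start the compensator in Remark 1 at zero. By \eqref{cons}, it satisfies $\sum_id_i(k)=0$ for every $\theta$. The average of the errors is therefore $(k-k_a)/3$ for $k\ge k_a$, and it diverges. With $d=1$ and $\beta=2$, the protocol of Section IV gives $x(k)=\hat x(k)$ for all $k\ge k_a+3T$.

To see the role of the residual, suppose the listening data are zero and Agent 1 sends a pulse of amplitude $\nu$. Agents 2 and 3 decode it as $[\nu]_i=-3Y_{i1}$. The attacker can erase both copies by cancelling the pulse in the sensor of Agent 1. However, \eqref{cons} forces $Y_{11}+Y_{21}+Y_{31}=0$ under every attack. Erasing both copies thus gives $Y_{11}=0$, whereas Agent 1 expects $2\nu/3$. Hence $\rho_1\ge2|\nu|/3$, and \eqref{level} carries the lost information into the level for the next round.

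\section{Conclusion}

We studied identical linear agents with a common clock on a known directed graph with a spanning tree, under attacks on all sensors and a fixed set of actuators. Suppose the agents have a controllable mode on or outside the unit circle, and the attack starts after $n(N-1)$ steps. Then the error can be kept bounded under all bounded attacks, from relative measurements, if and only if no two admissible actuator sets cover the roots. When this holds, a communication-free protocol attains an error bound with finite memory and cancels modeled actuator attacks in finite time. If every root is exposed, the protocol must be nonlinear, and no communication-free protocol also tolerates independent corruption of the measurements. The optimal gain, the optimal recovery time and the case of an unknown graph are not settled here.

\begin{thebibliography}{99}
\bibitem{MM} A. Mustafa and H. Modares, ``Attack analysis and resilient control design for discrete-time distributed multi-agent systems,'' arXiv:1801.00870, 2018.
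\bibitem{PBB} F. Pasqualetti, A. Bicchi, and F. Bullo, ``Consensus computation in unreliable networks: A system theoretic approach,'' \textit{IEEE Trans. Autom. Control}, vol. 57, no. 1, 2012.
\bibitem{LZKS} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \textit{IEEE J. Sel. Areas Commun.}, vol. 31, no. 4, 2013.
\bibitem{MMM} A. Mustafa, R. Moghadam, and H. Modares, ``Resilient synchronization of distributed multi-agent systems under attacks,'' arXiv:1807.02856, 2018.
\bibitem{HCD} K. Hashimoto, M. Chong, and D. V. Dimarogonas, ``Distributed $\ell_1$-state-and-fault estimation for multi-agent systems,'' arXiv:1810.08756, 2018.
\bibitem{YE} T. Yucelen and M. Egerstedt, ``Distributed control of multiagent systems under unknown persistent disturbances,'' arXiv:1310.3489, 2013.
\bibitem{ZZW} S. Zuo, Y. Zhang, and Y. Wang, ``Resilient containment control of heterogeneous multi-agent systems against unbounded sensor and actuator attacks,'' arXiv:2301.07823, 2023.
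\bibitem{Cui} Y. Cui \textit{et al.}, ``Resilient output containment control of heterogeneous multiagent systems against composite attacks: A digital twin approach,'' arXiv:2303.12693, 2023.
\bibitem{NKM} M. Nematollahi, K. Khorasani, and N. Meskin, ``Resilient output containment under undisclosed leader dynamics and actuator attacks,'' arXiv:2606.27257, 2026.
\bibitem{MS} R. Marino and G. L. Santosuosso, ``Global exponential regulation of discrete time linear systems with unknown neutrally stable exosystems,'' \textit{Syst. Control Lett.}, vol. 60, pp. 561--569, 2011.
\bibitem{KHY} H. Kobayashi, H. Hanafusa, and T. Yoshikawa, ``Controllability under decentralized information structure,'' \textit{IEEE Trans. Autom. Control}, vol. 23, no. 2, 1978.
\bibitem{GS} P. Grover and A. Sahai, ``Implicit and explicit communication in decentralized control,'' arXiv:1010.4854, 2010.
\bibitem{CG} G. Chen and D. G\"und\"uz, ``The control plant as a communication channel: Implicit communication for decentralized LQG control,'' arXiv:2605.01903, 2026.
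\bibitem{FGP} M. Franceschelli, A. Giua, and A. Pisano, ``Finite-time consensus on the median value with robustness properties,'' \textit{IEEE Trans. Autom. Control}, vol. 62, no. 4, 2017.
\bibitem{HM} M. Hirt and U. Maurer, ``Player simulation and general adversary structures in perfect multiparty computation,'' \textit{J. Cryptology}, vol. 13, no. 1, 2000.
\bibitem{SH} S. Sundaram and C. N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \textit{Proc. Amer. Control Conf.}, 2007.
\bibitem{IC} S. \v{C}apkun \textit{et al.}, ``Integrity codes: Message integrity protection and authentication over insecure channels,'' \textit{IEEE Trans. Dependable Secure Comput.}, vol. 5, no. 4, 2008.
\bibitem{RB} W. Ren and R. W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' \textit{IEEE Trans. Autom. Control}, vol. 50, no. 5, 2005.
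\end{thebibliography}

\end{document}
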